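\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NL}{R^{\mathrm{Nonlin}}_A}
\newcommand{\Lin}{R^{\mathrm{Lin}}_A}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\tp}{\widetilde{\pi}}

\title{\bfseries The Minimax Cost of Model Selection in Policy Learning
with Linear and Nonlinear Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

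\begin{abstract}
Cross-validated policy learning rests on an oracle inequality that compares the
learned policy with the best of several empirical welfare maximizers. This paper
finds the smallest remainder that any rule can achieve in such an inequality. We
consider a randomized experiment with $N$ observations, bounded outcomes and any
number of covariates. There are $L$ nested policy classes of VC dimension at most
$V$, where $V$ lies between a constant and $N$, and the maximizers are trained on
$N-k\ge N/2$ observations. In the worst case over classes, tie-breaking rules,
and concave nondecreasing $1$-Lipschitz criteria of the mean outcome, the
remainder has exact order $\min\{\sqrt{\log L/k},\sqrt{V/N}\}$, whatever fixed
constant $A\ge1$ multiplies the oracle's regret. For the linear criterion and
$V\le N^{1/4}$, a new procedure replaces $\log L$ by $\log\min\{L,V\}$, and this
is optimal. In that range, with a fixed number of folds and $L\ge2^V$,
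nonlinearity raises the worst-case cost of model selection from
$\sqrt{\log V/N}$ to $\sqrt{V/N}$. We also show that the best constant in the
$K$-fold inequality of Ai, Wu and Zhang (2026) has order $K^2$ for large
$K\le\sqrt N$, and that competing with just two full-sample maximizers can
require a remainder of order $\sqrt{V/N}$.
\end{abstract}

\noindent\textbf{Keywords:} Policy Learning; Oracle Inequality; Minimax Lower
Bound; Cross-Validation; Nonlinear Welfare

\section{Introduction}

A policymaker who learns a treatment rule from data must also decide how complex
the rule should be. Let $T\in\{0,1\}$ be the treatment, $Y^*(0)$ and $Y^*(1)$ the
potential outcomes, and $X\in\mathcal X\subset\mathbb R^d$ the covariates. A
policy $\pi:\mathcal X\to\{0,1\}$ has mean outcome
\[
\beta(\pi)=\e[Y^*(\pi(X))].
\]
Linear welfare is $W(\pi)=\beta(\pi)$. Ai, Wu and Zhang (2026), henceforth AWZ,
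allow criteria $\e[U(Y^*(\pi(X)),X,\boldsymbol\beta^*(\pi))]$, in which
$\boldsymbol\beta^*(\pi)$ collects means, quantiles or similar parameters. The
simplest nonlinear member of this family is $W(\pi)=\varphi(\beta(\pi))$. A
concave $\varphi$ describes, for instance, a policymaker who values gains only up
to a target.

AWZ approximate the policy space by classes $\Pi_1\subset\Pi_2\subset\cdots$ and
choose among them by $K$-fold cross-validation. Let $\hp_\ell$ maximize estimated
welfare over $\Pi_\ell$ on $K-1$ folds, and let $\Reg$ denote welfare regret.
Their Theorem 2.1 gives
\begin{equation}\label{eq:awz}
\e\,\Reg(\hp)\le\inf_{\ell\ge1}\Big\{\e\,\Reg(\hp_\ell)+\frac{\log\ell}{\sqrt N}\Big\}
+\sqrt{\frac CN}.
\end{equation}
The benchmark is the actual regret of $\hp_\ell$, which can be far below its
worst-case bound. It is, however, computed from part of the sample. Their
Remark 2.3 warns that refitting on the full sample may forfeit the guarantee.
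Could another rule compete with the full-sample maximizers? Could $K$ grow at no
cost? And must the remainder depend on the number of classes, given that they are
nested?

We answer these questions for arbitrary learning rules, in a randomized
experiment with bounded outcomes. Suppose there are $L$ classes of VC dimension
at most $V$, with $V$ between a constant and $N$. The benchmark omits $k\le N/2$
observations, while the rule may use all $N$. The smallest worst-case remainder
has order
\begin{align}
\min\Big\{\sqrt{\frac{\log L}{k}},\sqrt{\frac VN}\Big\}
&\quad\text{over concave criteria with }0\le\varphi'\le1,\label{eq:nl}\\
\min\Big\{\sqrt{\frac{\log\min\{L,V\}}{k}},\sqrt{\frac VN}\Big\}
&\quad\text{for linear welfare, if }V\le N^{1/4}\text{ or }L=2.\label{eq:lin}
\end{align}
Both orders persist when the oracle's regret is multiplied by any fixed $A\ge1$.

In each formula the selection term is governed by $k$ rather than $N$. Thus, in
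the worst case, the training observations cannot be reused for selection. For
fixed $K$ and $1\ll\log L\ll N$, we show that plain hold-out validation is
minimax for the nonlinear family even in its leading constant, provided
$V\ge K\log_2L$. The two formulas differ when the sieve is long. Under linear
welfare, nestedness leaves only polynomially many candidates in $V$ that are
worth validating. Under nonlinear welfare, exponentially many can matter.

\textit{Related Literature.} Regret analysis of treatment rules goes back to
Manski (2004). Kitagawa and Tetenov (2018) and Athey and Wager (2021) establish
the rate $\sqrt{V/N}$ for one class, and Mbakop and Tabord-Meehan (2021)
introduce sieves with penalized and hold-out selection. Lower bounds for one class
do not address (\ref{eq:awz}), because its benchmark is also large at the hard
distributions. Lower bounds for aggregating $L$ fixed classifiers, such as those
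of Lecu\'e (2007), have order at most $\sqrt{\log L/N}$ and do not involve $k$.

Several negative results concern particular methods. Kearns et al.\ (1997)
exhibit limitations of penalty-based selection. Lecu\'e and Mitchell (2012,
Example 2.8) show that cross-validation followed by refitting can fail. Nachum,
Urbanke and Weinberger (2026) bound from below the error of the $K$-fold risk
estimate. Arlot and Bartlett (2011) and Lee et al.\ (2022) rule out other forms of
adaptation, to margin conditions and to coverage. The closest construction is
that of Gastpar et al.\ (2024), who use exponentially many nearly orthogonal
classifiers to show that the risk of an interpolating learner cannot be estimated
from its training sample. We use a similar family. Our bounds concern the regret
of arbitrary rules, which need not estimate any risk, and they are sharp for
every hold-out size. The idea of hiding many weak signals comes from sparse
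mixture detection (Ingster, 1997; Donoho and Jin, 2004). Our procedure for linear
welfare uses a finite-sample form of the finding of Caponnetto and Rakhlin (2006)
that near-minimizers of empirical risk are close to one another.

Section~\ref{sec:model} defines the minimax remainder. Sections~\ref{sec:nl}
and~\ref{sec:lin} treat nonlinear and linear welfare. Section~\ref{sec:ex}
describes the examples behind the lower bounds, and Section~\ref{sec:conc}
discusses their scope. The Appendix contains the proofs.

\section{Model}\label{sec:model}

We observe $N$ independent copies of $(Y,X,T)$, where $Y=Y^*(T)$. Let $\mathcal P$
be the set of laws that satisfy the following condition.

\begin{assumption}[Randomized experiment]\label{ass:model}
The potential outcomes lie in $[-1,1]$. The treatment is Bernoulli$(1/2)$ and
independent of $(X,Y^*(0),Y^*(1))$. Outcomes are centered so that $\e[Y]=0$.
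\end{assumption}

Centering is immaterial for linear welfare, where it only shifts $W$ by a
constant. Put
\[
\xi=(2T-1)Y,\qquad f_\pi=\xi\,(2\pi(X)-1).
\]
Then $|f_\pi|\le1$ and $\beta(\pi)=\e f_\pi$. For $I\subset\{1,\dots,N\}$, let
$\widehat\beta_I(\pi)$ be the average of $f_\pi$ over $I$. Let $\Phi$ be the set
of concave, continuously differentiable functions with $0\le\varphi'\le1$. For
$\varphi\in\Phi$, welfare and its estimator are
\[
W(\pi)=\varphi(\beta(\pi)),\qquad \widehat W_I(\pi)=\varphi(\widehat\beta_I(\pi)).
\]
This is the criterion of AWZ with quadratic loss and
$U(y,x,\beta)=\varphi(\beta)$. Their high-level Assumptions 2.1--2.3 hold with
universal constants, by the Lipschitz property of $\varphi$, the bounded
differences inequality and Lemma~\ref{lem:emp}.

Fix $0\le k\le N/2$, and put $n=N-k$ and $I=\{1,\dots,n\}$. A \emph{problem}
consists of a covariate space, a criterion $\varphi$, classes
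$\Pi_1\subseteq\cdots\subseteq\Pi_L$ with $\mathrm{VC}(\Pi_L)\le V$, and a choice
of maximizers
\[
\hp_\ell\in\arg\max_{\pi\in\Pi_\ell}\widehat W_I(\pi)
\]
that depends only on the observations in $I$. Regret is
$\Reg(\pi)=\sup_{\Pi_L}W-W(\pi)$. A \emph{rule} $\hp$ maps all $N$ observations
to a measurable policy. It may be randomized, may depend on the problem, and need
not take values in $\Pi_L$. For $A\ge1$, the \emph{minimax remainder} of the
problem is
\begin{equation}\label{eq:rem}
\inf_{\hp}\sup_{P\in\mathcal P}
\Big\{\e\,\Reg(\hp)-A\min_{\ell\le L}\e\,\Reg(\hp_\ell)\Big\}.
\end{equation}
We write $\NL(N,k,L,V)$ for its supremum over problems with $\varphi\in\Phi$, and
$\Lin(N,k,L,V)$ for its supremum over problems with $\varphi(\beta)=\beta$. The
$K$-fold benchmark has $k=N/K$ and the full-sample benchmark has $k=0$. We read
$1/0$ as $\infty$.

\section{The Minimax Remainder for Nonlinear Welfare}\label{sec:nl}

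Two simple rules are always available. The \emph{hold-out rule} returns the
candidate $\hp_\ell$ with the largest value of $\widehat\beta_{I^c}$. The other
rule ignores the sieve and maximizes the full-sample estimate of $\beta$ over
$\Pi_L$. The better of the two is optimal.

\begin{thm}\label{thm:nl}
Suppose Assumption~\ref{ass:model} holds. For every $A\ge1$ there are
$c,V_0>0$, depending only on $A$, such that for all $0\le k\le N/2$, $L\ge2$ and
$V_0\le V\le N$,
\[
c\min\Big\{\sqrt{\frac{\log L}{k}},\sqrt{\frac VN}\Big\}\le\NL(N,k,L,V)\le
\min\Big\{\sqrt{\frac{2\log L}{k}},\,2C_0\sqrt{\frac VN}\Big\},
\]
where $C_0$ is the universal constant of Lemma~\ref{lem:emp}.
\end{thm}

\begin{rem}\label{rem:ties}
The lower bound uses a criterion that is flat above a target, and it breaks ties
by a fixed ordering. Ties are not the source of the difficulty. For
$V_0\le V\le N^{1/4}$, the same lower bound holds for \emph{every} choice of
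maximizers under a utility of the form
$U(y,x,\beta)=\varphi(\beta)+y\,1\{x_0\ne0\}$, where $x_0$ is one of the
covariates. Appendix~\ref{app:lower} gives the proof.
\end{rem}

For a fixed number of folds and a growing number of classes, which is the setting
of Remark 2.2 of AWZ, we can identify the constant.

\begin{thm}\label{thm:sharp}
Suppose Assumption~\ref{ass:model} holds, and fix $A\ge1$ and $K\ge2$. Let
$N\to\infty$ along multiples of $K$, with $L\to\infty$, $\log L=o(N)$ and
$V\ge K\log_2L$. Then
\[
\NL(N,N/K,L,V)=(1+o(1))\sqrt{\frac{2K\log L}{N}}.
\]
\end{thm}

We now return to (\ref{eq:awz}). For $K$ dividing $N$, let $C^*(N,K)$ be the
infimum of the constants $C$ with the following property. For every
$\varphi\in\Phi$, every nested sequence of VC classes and every choice of
maximizers, some rule satisfies (\ref{eq:awz}) for all $P\in\mathcal P$.

\begin{cor}\label{cor:K}
There are universal constants $c,K_0>0$ such that $cK^2\le C^*(N,K)\le9K^2$
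whenever $K_0\le K\le\sqrt N$. The cross-validation rule of AWZ attains the upper
bound.
\end{cor}

Their rule therefore has the best possible order of dependence on $K$ in
(\ref{eq:awz}). No rule makes the last term of (\ref{eq:awz}) vanish when $K$ is
of order $\sqrt N$.

\section{A Data-Automated Procedure for Linear Welfare}\label{sec:lin}

Under linear welfare, most candidates can be removed before validation. The
training values $w_\ell=\widehat\beta_I(\hp_\ell)$ are nondecreasing in $\ell$.
Put $\tau=V^{-2}n^{-1/2}$. The \emph{thinned hold-out rule} has three steps.
\begin{enumerate}
\item Discard every $\ell$ with $w_\ell<w_L-2C_0\sqrt{V/n}$.
\item Sort the other indices into bins by the value of
$\lfloor(w_L-w_\ell)/\tau\rfloor$. Keep the smallest index in each bin, and keep
$L$.
\item Apply the hold-out rule to the candidates that were kept.
\end{enumerate}
At most $2C_0V^{5/2}+2$ candidates reach the last step, however large $L$ is.

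\begin{thm}\label{thm:thin}
Suppose Assumption~\ref{ass:model} holds, $\varphi(\beta)=\beta$,
$2\le V\le N^{1/4}$ and $1\le k\le N/2$. There is a universal constant $C$ such
that, for every $L$ and every choice of maximizers, the thinned hold-out rule
satisfies
\[
\e\,\Reg(\hp)\le\min_{\ell\le L}\e\,\Reg(\hp_\ell)+C\sqrt{\frac{\log V}{k}}.
\]
\end{thm}

The proof shows that any two $\tau$-maximizers of empirical linear welfare over
one class differ in true welfare by $O(n^{-1/2})$ on average. Each may still have
regret of order $\sqrt{V/n}$. The next result shows that the factor $\log V$ is
needed.

\begin{thm}\label{thm:lin}
Suppose Assumption~\ref{ass:model} holds, and let $A\ge1$, $0\le k\le N/2$,
$L\ge2$ and $V_0\le V\le N$. If $V\le N^{1/4}$ or $L=2$, then
\[
\Lin(N,k,L,V)\asymp\min\Big\{\sqrt{\frac{\log\min\{L,V\}}{k}},\sqrt{\frac VN}\Big\}.
\]
The implied constants and $V_0$ depend only on $A$. The lower bound holds for
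every choice of maximizers.
\end{thm}

Theorems~\ref{thm:nl} and~\ref{thm:lin} have two immediate consequences.

\begin{cor}[Cost of nonlinearity]
Fix $A\ge1$ and $K\ge2$, and let $k=N/K$, $V_0\le V\le N^{1/4}$ and $L\ge2^V$. Then
\[
\Lin(N,k,L,V)\asymp\sqrt{\frac{\log V}{N}},\qquad\NL(N,k,L,V)\asymp\sqrt{\frac VN}.
\]
\end{cor}

\begin{cor}[Full-sample benchmark]
Let welfare be linear, $A\ge1$ and $V_0\le V\le N$. There are two nested classes
of VC dimension at most $V$, with full-sample maximizers $\hp_1,\hp_2$, such that
every rule satisfies
\[
\e\,\Reg(\hp)\ge A\min_{\ell=1,2}\e\,\Reg(\hp_\ell)+c\sqrt{V/N}
\]
for some $P\in\mathcal P$. Here $c>0$ depends only on $A$.
\end{cor}

For $V=N$ this gap is a constant. No refitting scheme, penalty or aggregation
method can therefore give a general version of (\ref{eq:awz}) with full-sample
maximizers on the right.

\section{Least Favorable Examples}\label{sec:ex}

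The lower bounds use one family of populations. Its parameters
$\theta,p\in[0,1]$ and integers $J,M,b,t,u,v$ are chosen in
Appendix~\ref{app:lower}.

\begin{example}[Populations]\label{ex:pop}
The covariates are a label $X_0$ and binary attributes $X_1,\dots,X_{JMb}$. The
label is $0$ with probability $1-p$, and is otherwise uniform on the \emph{cells}
$1,\dots,v$. The attributes form $J$ consecutive \emph{blocks}, each made of $M$
groups of size $b$. An \emph{active set} $\cA$ of block $\ell$ contains one
attribute from each group of that block.

Let $\cA$ be an active set or the empty set. Under $P_\cA$, the variables
$\xi,Z_1,Z_2,\dots$ are independent signs given $X_0$. On the cells they have mean
zero. Given $X_0=0$, their means are
\[
\e\xi=-\theta/2,\qquad\e Z_j=\theta\,1\{j\in\cA\}.
\]
Set $X_j=(1+\xi Z_j)/2$ and $Y^*(1)=-Y^*(0)=\xi$. Then $P_\cA\in\mathcal P$ and
$(2T-1)Y=\xi$.

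Write $\bar\theta=(1-p)\theta$. The status quo $\pi_0\equiv0$ has
$\beta(\pi_0)=\bar\theta/2$. A policy \emph{follows} attribute $j$ if it equals
$x_j$ on $\{x_0=0\}$. It then has $f_\pi=Z_j$ on that set, and
$\beta(\pi)=\bar\theta\,1\{j\in\cA\}$.
\end{example}

\begin{example}[Welfare with a target]\label{ex:cap}
For $0<a<a'$, define $\varphi_{a,a'}\in\Phi$ by $\varphi_{a,a'}(0)=0$ and
\[
\varphi_{a,a'}'(\beta)=\min\{1,(a'-\beta)_+/(a'-a)\}.
\]
It is the identity up to $a$, increases strictly up to $a'$, and is then constant.
Take $p=0$, $a=\theta$ and $a'=(t-1/2)/n$. Let $\Pi_1=\{\pi_0\}$, and obtain
$\Pi_{\ell+1}$ from $\Pi_\ell$ by adding the policies $x\mapsto x_j$ for $j$ in
block $\ell$. Break ties in favor of the largest $j$, counting $\pi_0$ as $j=0$.
\end{example}

\begin{example}[Linear welfare]\label{ex:lin}
Take $\varphi(\beta)=\beta$. If $J=1$, use $p=0$ and the classes of
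Example~\ref{ex:cap}. If $J\ge2$, take $p=1/(2n\theta^2)$ and $v=Ju$. Let
$\Pi_1=\{\pi_0\}$. Obtain $\Pi_{\ell+1}$ from $\Pi_\ell$ by adding every policy
that follows an attribute of block $\ell$, treats some subset of the cells
$1,\dots,\ell u$, and treats no other cell.
\end{example}

The parameters are set so that, after $n$ observations, an active attribute has
just emerged as the winner of its block. The remaining $k$ observations are too
few to tell it from the chance winners of inactive blocks. The oracle must also
prefer this winner to those of earlier blocks. In Example~\ref{ex:cap} the target
ensures this at no cost in VC dimension. In Example~\ref{ex:lin} later classes
must be given extra freedom to fit noise, at a cost polynomial in $J$. This is
the origin of the difference between (\ref{eq:nl}) and (\ref{eq:lin}).

\section{Conclusion}\label{sec:conc}

We have determined how far oracle inequalities of the form (\ref{eq:awz}) can be
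improved. Over Lipschitz criteria of the mean, no rule improves in order on the
better of hold-out validation and the VC bound. For linear welfare and
$V\le N^{1/4}$, the number of classes can be capped at $V$, and no further.

These are worst-case statements at the level of generality of Theorem 2.1 of AWZ.
Our examples have many covariates and use the plug-in estimator for a randomized
experiment. We make no claim about fixed dimension under the smoothness
conditions of their Section 5, or about their calibrated estimator. The target in
Example~\ref{ex:cap} varies with $N$, so the separation is not asserted for a
fixed criterion of bounded curvature. The order of the linear remainder for long
sieves with $V>N^{1/4}$ remains open.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\textit{Notation.} We write $P_n$ for the empirical measure of the training
sample and $\|\cdot\|$ for the $L^2(P)$ norm. The constant $C$ may change from
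line to line. Suprema and maximizers are assumed measurable; the classes in the
lower bounds are finite. Under $\PP_\theta$, $S_r$ is a sum of $r$ independent
signs of mean $\theta$. Its likelihood ratio against $\PP_0$ is
\[
\Lambda_r(S_r)=(1-\theta^2)^{r/2}e^{\eta S_r},\qquad
\eta=\tfrac12\log\tfrac{1+\theta}{1-\theta}.
\]
For $0<\theta\le1/8$ we have $\theta\le\eta\le1.01\theta$ and
$-\log(1-\theta^2)\le1.02\theta^2$.

\section{Some useful lemmas}

\begin{lem}[Standard empirical process bounds]\label{lem:emp}
Let $\mathrm{VC}(\Pi)\le V$ with $V\ge1$, and let
$\Omega=\sup_{\pi\in\Pi}|(P_n-P)f_\pi|$. Then $\e\Omega\le C_0\sqrt{V/n}$ and
$\Var\,\Omega\le1/n$. For $0<\sigma\le1$, let $\Omega_\sigma$ be the supremum of
$|(P_n-P)g|$ over all $g=a(f_\pi-f_{\pi'})$ with $a\in[0,1]$, $\pi,\pi'\in\Pi$
and $\|g\|\le\sigma$. Then
\[
\e\Omega_\sigma\le C\Big(\sigma\sqrt{\frac{V\log(e/\sigma)}n}+\frac{V\log(e/\sigma)}n\Big),
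\qquad\Var\,\Omega_\sigma\le C\,\frac{\sigma^2+\e\Omega_\sigma}{n}.
\]
The constants are universal.
\end{lem}
\begin{proof}
Both classes are bounded by $2$ and have uniform $L^2$ covering numbers at most
$(C/\epsilon)^{CV}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). The bounds
on the means are then Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014).
The bounds on the variances are Corollary 3.2 and Theorem 11.10 of Boucheron,
Lugosi and Massart (2013).
\end{proof}

\begin{lem}\label{lem:mom}
Let $S$ be a sum of $m$ independent copies of $g$, where $|g|\le2$. If
$m\|g\|^2\ge1$, then $\e|S|\ge\sqrt m\,\|g\|/13$.
\end{lem}
\begin{proof}
Put $s^2=\e S^2=m\Var\,g+(m\e g)^2\ge m\|g\|^2\ge1$. We have
\[
\e(S-\e S)^4\le3(m\Var\,g)^2+16m\Var\,g\le19s^4,
\]
so $\e S^4\le160s^4$. H\"older's inequality gives
$\e|S|\ge s^3/(\e S^4)^{1/2}\ge s/13$.
\end{proof}

\begin{lem}[Truncated second moment]\label{lem:mix}
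Let $Q_1,\dots,Q_J$ have densities $D_\ell$ with respect to $P$, with
$\e_P[D_\ell D_{\ell'}]=1$ for $\ell\ne\ell'$. Let $\bar Q$ be their average. For
every event $E$ and $\Gamma>1$,
\[
\bar Q(E)\le\max_\ell Q_\ell(D_\ell>\Gamma)+\sqrt{P(E)(1+\Gamma/J)}.
\]
Moreover, $Q_\ell(D_\ell>\Gamma)\le\{\KL(Q_\ell\|P)+1\}/\log\Gamma$.
\end{lem}
\begin{proof}
The variable $J^{-1}\sum_\ell D_\ell1\{D_\ell\le\Gamma\}$ has second moment at
most $1+\Gamma/J$ under $P$. The first claim follows by Cauchy--Schwarz. The
second is Markov's inequality for $(\log D_\ell)_+$, together with
$-x\log x\le1$.
\end{proof}

\section{Proofs of the upper bounds}

Since $\Reg(\hp_\ell)\ge0$, it suffices to take $A=1$.

\begin{proof}[Upper bounds in Theorems~\ref{thm:nl} and~\ref{thm:sharp}]
Condition on the training sample, and put
$e_\ell=\widehat\beta_{I^c}(\hp_\ell)-\beta(\hp_\ell)$. These errors are centered
and sub-Gaussian with variance proxy $1/k$. For the hold-out rule,
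\[
W(\hp_\ell)-W(\hp)\le\{\beta(\hp_\ell)-\beta(\hp)\}_+\le\max_{\ell'}e_{\ell'}-e_\ell.
\]
The right side has conditional mean at most $\sqrt{2\log L/k}$. The full-sample
maximizer of $\widehat\beta$ over $\Pi_L$ has expected regret at most
$2C_0\sqrt{V/N}$ by Lemma~\ref{lem:emp}.
\end{proof}

\begin{lem}[Near-maximizers]\label{lem:near}
Let $\mathrm{VC}(\Pi)\le V$, $2\le V\le(2n)^{1/4}$ and $\tau=V^{-2}n^{-1/2}$. Let
$\hp,\tp\in\Pi$ be functions of the training sample whose values of $P_nf_\pi$
are both within $\tau$ of the maximum over $\Pi$. Then
$\e|\beta(\hp)-\beta(\tp)|\le C/\sqrt n$.
\end{lem}
\begin{proof}
Put $g=f_{\hp}-f_{\tp}$ and $\sigma=V^{-3/4}$.

\textbf{Step 1. (Distance between the policies).} Extend the training sample by
$m=\lceil nV^{-5/2}\rceil$ independent observations. Let $F_r$ be the maximum over
$\Pi$ of the sum of $f_\pi$ over the first $r$ observations, and let
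$\bar\beta=\sup_\Pi\beta$. Averaging over subsamples of size $n$ gives
$\e F_{n+m}\le\frac{n+m}n\e F_n$. Hence
\begin{equation}\label{eq:up}
\e F_{n+m}-\e F_n\le m(\bar\beta+\e\Omega).
\end{equation}
Let $\sum'$ denote the sum over the new observations. Trying $\hp$ and $\tp$ in
$F_{n+m}$ gives
\[
F_{n+m}\ge F_n-n\tau+\tfrac12{\sum}'(f_{\hp}+f_{\tp})+\tfrac12\Big|{\sum}'g\Big|.
\]
Both policies have $\beta\ge\bar\beta-2\Omega-\tau$. Taking expectations and using
(\ref{eq:up}),
\[
\tfrac12\e\Big|{\sum}'g\Big|\le m(3\e\Omega+\tau)+n\tau.
\]
Lemma~\ref{lem:mom}, applied given the training sample, shows that
$\sqrt m\,\e\|g\|\le13\,\e|\sum'g|+1$. Since $n\tau\ge2^{-1/2}$ and
$m\le2nV^{-5/2}$, we conclude that
\[
\e\|g\|\le C\big(\sqrt{mV/n}+n\tau/\sqrt m\big)\le C\sigma.
\]

\textbf{Step 2. (Difference in welfare).} Rescaling $g$ to have norm at most
$\sigma$ gives
\[
|\beta(\hp)-\beta(\tp)|\le\tau+|(P_n-P)g|\le\tau+(1+\|g\|/\sigma)\Omega_\sigma.
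\]
Because $V^2\le\sqrt{2n}$, Lemma~\ref{lem:emp} yields
$\e\Omega_\sigma\le C/\sqrt n\le C\sigma^2$, and then
$\Var\,\Omega_\sigma\le C\sigma^2/n$. As $\|g\|\le2$,
\[
\e[\|g\|\Omega_\sigma]\le\e\|g\|\,\e\Omega_\sigma+2\sqrt{\Var\,\Omega_\sigma}
\le C\sigma/\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Fix $\ell$. If $\ell$ is not discarded, let $\ell'\le\ell$ be the smallest index
in its bin, and put $\tp=\hp_{\ell'}$. If $\ell$ is discarded, put $\ell'=L$ and
$\tp=\hp_\ell$. In both cases $\ell'$ is kept. By nestedness, $\tp$ belongs to
$\Pi_\ell$ and is a $\tau$-maximizer there.

Let $\Omega$ refer to $\Pi_L$. If $\ell$ is discarded, then
$\beta(\hp_\ell)-\beta(\hp_L)\le w_\ell-w_L+2\Omega\le2(\Omega-\e\Omega)$. So in
both cases
\[
\beta(\hp_\ell)-\beta(\hp_{\ell'})\le|\beta(\hp_\ell)-\beta(\tp)|+2|\Omega-\e\Omega|.
\]
The right side has mean at most $C/\sqrt n$ by Lemmas~\ref{lem:near}
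and~\ref{lem:emp}. Given the training sample, the hold-out step loses at most
$\{2\log(2C_0V^{5/2}+2)/k\}^{1/2}$ in expectation relative to $\hp_{\ell'}$. Add
the two bounds and use $k\le n$.
\end{proof}

Together with the upper bound of Theorem~\ref{thm:nl}, this proves the upper
bound of Theorem~\ref{thm:lin}.

\section{Proofs of the lower bounds}\label{app:lower}

Fix $A\ge1$, and put $\delta=1/(48A)$ and $\kappa=1+2\log(1/\delta)$. Let
$C_1\ge16\log(60\kappa/\delta)$ also exceed a large universal constant.

\subsection{Choice of the block sizes}

\begin{lem}\label{lem:thr}
Let $0<\theta\le1/8$, $n\theta^2\ge C_1/2$ and $H\ge C_1$. There are positive
integers $t\ge n\theta+1$, $M$ and $b$ with $Mb\le e^{3n\theta^2}$ such that the
following hold.
\begin{enumerate}
\item[(i)] For $n-\theta^{-2}\le r\le n$ and $x\ge0$,
\[
\PP_\theta(S_r<t)^M\le\delta,\qquad Mb\,\PP_0(S_r\ge t+x)\le\delta e^{-\theta x}.
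\]
\item[(ii)] For $n\le r\le n+(H-1)\theta^{-2}$,
\[
M\,\e_\theta\log\{1+\Lambda_r(S_r)/b\}\le164\kappa H.
\]
\end{enumerate}
\end{lem}
\begin{proof}
\textbf{Step 1. (The threshold).} Put $n_0=n-\lfloor\theta^{-2}\rfloor$,
$G(s)=\PP_\theta(S_{n_0}\ge s)$, $t_0=n\theta+1$ and $\gamma=\eta/H$. The point
$t_0$ exceeds the mean of $S_{n_0}$ by at most $3/\sqrt{n\theta^2}$ standard
deviations. The Berry--Esseen theorem therefore gives $G(t_0)\ge1/4$.

Let $t$ maximize $G(s)e^{\gamma s}$ over $s\ge t_0$. The maximum is attained at a
support point, so $t$ is an integer. Put $q=G(t)$. For $s<t_0$ we have
$G(s)e^{\gamma s}\le4G(t_0)e^{\gamma t_0}$. Hence
$G(s)\le4qe^{-\gamma(s-t)}$ for every real $s$. By Hoeffding's lemma, each further
sign $Z$ satisfies
$\e_\theta e^{\gamma Z}\le e^{\gamma\theta+\gamma^2/2}\le e^{2\theta^2/H}$.
Conditioning on the further signs, we obtain
\begin{equation}\label{eq:tail}
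\PP_\theta(S_r\ge s)\le30qe^{-\gamma(s-t)}
\qquad\text{for all }s\text{ and }n_0\le r\le n_0+H\theta^{-2}.
\end{equation}

\textbf{Step 2. (The sizes).} Put
\[
\Lambda^*=\Lambda_n(t),\qquad M=\lceil2\log(1/\delta)/q\rceil,\qquad
b=\lfloor\delta\Lambda^*/(30\kappa)\rfloor.
\]
Then $Mq\le\kappa$. Since $\log\Lambda^*\ge n\theta^2/3\ge\log(60\kappa/\delta)$,
we have $b\ge1$ and $\Lambda^*/b\le60\kappa/\delta\le e^H$.

Let $z=t-t_0$. The choice of $t$ and Hoeffding's inequality give
$e^{-\gamma z}/4\le q\le e^{-z^2/(2n)}$. As $\gamma\le\theta/3$ and
$n\theta^2/6>\log4$, this forces $z<n\theta$. Therefore
$1/q\le4e^{n\theta^2/3}$ and $\Lambda^*\le e^{1.01\theta(2n\theta+1)}$. It follows
that $Mb\le\Lambda^*/(30q)\le e^{3n\theta^2}$.

\textbf{Step 3. (Part (i)).} The last $r-n_0$ signs have a nonnegative sum with
probability at least $1/2$. Thus $\PP_\theta(S_r\ge t)\ge q/2$, and
$\PP_\theta(S_r<t)^M\le e^{-Mq/2}\le\delta$. For $r\le n$ we have
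$\Lambda_r\ge\Lambda_n$. A change of measure and (\ref{eq:tail}) give
\[
\PP_0(S_r\ge t+x)\le\frac{\PP_\theta(S_r\ge t)}{\Lambda_r(t+x)}
\le\frac{30qe^{-\theta x}}{\Lambda^*}.
\]
Multiplying by $Mb$ proves the second bound.

\textbf{Step 4. (Part (ii)).} For $r\ge n$ we have
$\Lambda_r(s)\le\Lambda^*e^{\eta(s-t)}$. By (\ref{eq:tail}), for every $y>0$,
\[
\PP_\theta\{\Lambda_r(S_r)/b\ge y\}\le30q(\Lambda^*/b)^{1/H}y^{-1/H}\le30e\,q\,y^{-1/H}.
\]
The quantity in (ii) is therefore at most
\[
30e\kappa\int_0^\infty\frac{y^{-1/H}}{1+y}\,dy\le30e\kappa(2+H)\le164\kappa H.\qedhere
\]
\end{proof}

Put $\alpha=1/(3\cdot10^6\kappa)$ and $c_1=\alpha/(1320\kappa)$. In the next two
lemmas we assume that
\begin{equation}\label{eq:theta}
C_1/N\le\theta^2\le\delta/2,\qquad k\theta^2\le C_1+c_1\log J,
\end{equation}
and take $t,M,b$ from Lemma~\ref{lem:thr} with $H=4(C_1+c_1\log J)$. Note that
$1/(2n\theta^2)\le1/4$, so $\bar\theta\ge3\theta/4$.

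\subsection{The oracle finds an active attribute}

\begin{lem}\label{lem:oracle}
Consider Example~\ref{ex:cap} or~\ref{ex:lin}. In the latter, if $J\ge2$, take
$u=\lceil6000J^3/\delta\rceil$ and suppose that $2\theta^2v\le1$. If $\cA$ is an
active set of block $\ell$, then $\hp_{\ell+1}$ follows an attribute in $\cA$ with
$P_\cA$-probability at least $1-6\delta$.
\end{lem}
\begin{proof}
By Chebyshev's inequality, at most $\theta^{-2}$ training observations fall in
the cells, except with probability $2\theta^2\le\delta$. Let $S^{(j)}$ and
$S^{(0)}$ be the sums of $Z_j$ and $-\xi$ over the other training observations.
Put $x=(\log J)/\theta$. Given such labels, each of the following events fails
with probability at most $\delta$:
\begin{enumerate}
\item[(a)] $S^{(j)}\ge t$ for some $j\in\cA$;
\item[(b)] $S^{(j)}<t$ for every inactive $j$ in block $\ell$;
\item[(c)] $S^{(j)}<t+x$ for every $j$ in an earlier block;
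\item[(d)] $S^{(0)}<t$.
\end{enumerate}
For (a)--(c) this is Lemma~\ref{lem:thr}(i) and a union bound. For (d),
Hoeffding's inequality gives the bound $e^{-n\theta^2/8}\le\delta$.

In Example~\ref{ex:cap}, (a) implies that the maximizers are exactly the policies
with $S^{(j)}\ge t$. The one with the largest index lies in block $\ell$, and it
is active by (b). In Example~\ref{ex:lin} with $J=1$, the claim follows from (a),
(b) and (d).

Now let $J\ge2$ in Example~\ref{ex:lin}. Let $\Sigma_i$ be the sum of $\xi$ over
the training observations in cell $i$, and put
$\rho_h=\sum_{i\le hu}(\Sigma_i)_+$. Up to a term common to all policies, the
largest value of $n\widehat\beta_I$ among policies that follow attribute $j$ of
block $h$ is $S^{(j)}+2\rho_h$. The value for $\pi_0$ is $S^{(0)}$. So on (a)--(d)
every maximizer follows an active attribute, provided that
$\rho_\ell-\rho_{\ell-1}\ge x$.

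Each $\Sigma_i$ is symmetric with second moment $np/v=1/(2\theta^2v)\ge1$. By
Lemma~\ref{lem:mom},
\[
\e[\rho_\ell-\rho_{\ell-1}]\ge\frac{u}{26\,\theta\sqrt{2v}}\ge\frac{2J}{\theta\sqrt\delta}.
\]
Deleting an observation changes $\rho_\ell-\rho_{\ell-1}$ by at most
$1\{X_0\ne0\}$. The Efron--Stein inequality bounds its variance by
$np\le\theta^{-2}$. Hence $\rho_\ell-\rho_{\ell-1}\ge J/\theta\ge x$, except with
probability $\delta$.
\end{proof}

\subsection{No rule can imitate the oracle}

Define the gain over the status quo and the treated share by
\[
g_\cA(\pi)=2\,\e_{P_\cA}[\xi\,\pi(X)1\{X_0=0\}],\qquad
\nu(\pi)=P_\emptyset(\pi(X)=1,X_0=0).
\]
Under $P_\cA$ we have $\beta(\pi)=\bar\theta/2+g_\cA(\pi)$. Under $P_\emptyset$
the attributes are independent of $\xi$ given $X_0$, so
$g_\emptyset(\pi)=-\theta\nu(\pi)$.

\begin{lem}\label{lem:test}
There is $\epsilon_0\in(0,1/8)$, depending only on $A$, with the following
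property. If a rule satisfies $\e_{P_\cA}g_\cA(\hp)\ge\theta/8$ for every active
set $\cA$, then $\e_{P_\emptyset}\nu(\hp)>\epsilon_0$. This remains true if the
observations in the cells are given any other law that does not depend on $\cA$.
\end{lem}
\begin{proof}
Draw $m=\lfloor H/(2\theta^2)\rfloor$ further observations, and let $\widehat g$ be
their average of $2\xi\,\hp(X)1\{X_0=0\}$. Then $m\theta^2\ge H/3$ and
$(k+m)\theta^2\le H-1$. Let $P$ be the law of all $N+m$ observations, and of the
rule's randomization, under $P_\emptyset$. Let $Q_\ell$ be the corresponding law
when $\cA$ is first drawn uniformly from the active sets of block $\ell$. Let
$\bar Q$ be the average of the $Q_\ell$, and put $E=\{\widehat g\ge\theta/16\}$.

\textbf{Step 1. (Divergence).} Condition on the labels, and suppose that $r$ of
them equal zero. The density $D_\ell=dQ_\ell/dP$ is the product, over the $M$
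groups of block $\ell$, of $b^{-1}\sum_j\Lambda_r(S^{(j)})$. Here $S^{(j)}$ sums
$Z_j$ over those $r$ observations. Under $P$ the $D_\ell$ are conditionally
independent with mean one, so $\e_P[D_\ell D_{\ell'}]=1$ for $\ell\ne\ell'$.

The conditional divergence is nondecreasing in $r$, so we may take $r=N+m$. In
each group, the $b-1$ inactive likelihood ratios have mean one. Jensen's
inequality and Lemma~\ref{lem:thr}(ii) give
\[
\KL(Q_\ell\|P)\le M\,\e_\theta\log\{1+\Lambda_r(S_r)/b\}\le164\kappa H.
\]

\textbf{Step 2. (Probability of $E$ under the alternatives).} Under $P$, given
$\hp$, the mean of $\widehat g$ is nonpositive. Hoeffding's inequality gives
$P(\widehat g\ge y)\le e^{-my^2/8}$ for $y>0$, and so
$\e_P\exp(m\widehat g_+^2/16)\le2$. The entropy inequality
$\e_QF\le\KL(Q\|P)+\log\e_Pe^F$ now yields
\[
\e_{\bar Q}\,\widehat g_+^2\le16\cdot165\,\kappa H/m\le8000\kappa\theta^2.
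\]
By hypothesis $\e_{\bar Q}\,\widehat g\ge\theta/8$. Hence
\[
\theta/16\le\e_{\bar Q}[\widehat g\,1_E]\le\{8000\kappa\theta^2\bar Q(E)\}^{1/2},
\]
and therefore $\bar Q(E)\ge\alpha$.

\textbf{Step 3. (Probability of $E$ under the null).} Apply Lemma~\ref{lem:mix}
with $\log\Gamma=330\kappa H/\alpha$. Then $Q_\ell(D_\ell>\Gamma)\le\alpha/2$. By
the choice of $c_1$, the ratio $\Gamma/J$ equals
$\Gamma_0=\exp(1320\kappa C_1/\alpha)$, which depends only on $A$. Thus
$P(E)\ge\alpha^2/\{4(1+\Gamma_0)\}$.

On the other hand, the conditional variance of $\widehat g$ under $P$ is at most
$4\nu(\hp)/m$. Chebyshev's inequality and $m\theta^2\ge1$ give
$P(E)\le1024\,\e_P\nu(\hp)$. Comparing the two bounds completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Lower bounds in Theorems~\ref{thm:nl} and~\ref{thm:lin}]
\textbf{Step 1. (The remainder is at least $\epsilon_0\bar\theta$).} Work under the
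conditions of Lemma~\ref{lem:oracle}. In both examples $W(\pi)\le\beta(\pi)$ for
every policy, with equality on the sieve. Suppose that some rule keeps the
expression in braces in (\ref{eq:rem}) at or below $\epsilon_0\bar\theta$ for all
$P\in\mathcal P$.

Under $P_\emptyset$ the candidate $\hp_1=\pi_0$ has zero regret, while
$\Reg(\hp)\ge\theta\nu(\hp)$. So $\e_{P_\emptyset}\nu(\hp)\le\epsilon_0$. Under
an active set, the best welfare is $\bar\theta$, and Lemma~\ref{lem:oracle} bounds
the oracle's expected regret by $6\delta\bar\theta$. So
\[
\bar\theta/2-\e_{P_\cA}g_\cA(\hp)\le\e\,\Reg(\hp)\le
6A\delta\bar\theta+\epsilon_0\bar\theta\le\bar\theta/4.
\]
This gives $\e_{P_\cA}g_\cA(\hp)\ge\theta/8$ and contradicts Lemma~\ref{lem:test}.

\textbf{Step 2. (Choice of $J$ and $\theta$).} For Theorem~\ref{thm:nl}, use
Example~\ref{ex:cap} with $J=\min\{L-1,\lfloor2^{V/4}\rfloor\}$. For
Theorem~\ref{thm:lin}, use Example~\ref{ex:lin} with the largest $J\le L-1$ such
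that $J=1$ or $J\lceil6000J^3/\delta\rceil\le V/4$. Put $v=0$ when $p=0$, and
$\Pi_\ell=\Pi_{J+1}$ for $\ell>J+1$. In both cases take
\[
\theta^2=\min\Big\{\frac{C_1+c_1\log J}{k},\ \frac{\delta V}{20N}\Big\}.
\]
If $20C_1/\delta\le V\le N$, then (\ref{eq:theta}) holds. Cells occur only when
$V\le N^{1/4}$, and then $2\theta^2v\le V^2/N\le1$. Moreover,
\[
\mathrm{VC}(\Pi_L)\le\log_2(1+JMb\,2^v)\le1+\log_2J+5N\theta^2+v\le V.
\]
In the first case $\min\{\log L,V\}\le C(1+\log J)$, and $V/k\ge V/N$. In the
second case $\log\min\{L,V\}\le C(1+\log J)$, with $C$ depending only on $A$.
Hence $\epsilon_0\bar\theta$ has the order claimed in each theorem.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ties}]
Keep $J$, $\theta$ and $\varphi$ from the proof of Theorem~\ref{thm:nl}. Take
$p=1/(2n\theta^2)$ and $v=\lfloor\log_2J\rfloor+1\le V$. On cell $i$, let
$Y^*(1)=-Y^*(0)=\zeta^i$ with $0<\zeta<1/(4n)$, and let the attributes be
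independent fair coins. The policy for an attribute of block $\ell$ follows that
attribute, and treats cell $i$ exactly when the $i$th of the $v$ binary digits of
$\ell$ is one, most significant digit first. The number of policies is unchanged.
The plug-in estimator is
\[
\widehat W_I(\pi)=\varphi(\widehat\beta_I(\pi))+P_n[f_\pi1\{X_0\ne0\}].
\]

Every cell contains a training observation, except with probability
$ve^{-np/v}\le Ve^{-V^2}\le\delta$. The cells contribute less than $1/4$ in
absolute value to $n\widehat\beta_I$. So the first term is at its cap if and only
if $S^{(j)}\ge t$. The second term is at most $\zeta$ in absolute value. For small
$\zeta$, the policies at the cap therefore beat all others. Among them, the second
term increases strictly with the block number, because $\zeta^i>n\zeta^{i+1}$;
here $\pi_0$ counts as block $0$. On events (a) and (b), every maximizer is thus
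active, and the conclusion of Lemma~\ref{lem:oracle} holds.

The true welfare of any policy is within $2\zeta$ of
$\varphi(\bar\theta/2+g_\cA(\pi))$, and Lemma~\ref{lem:test} still applies. Step 1
above gives a remainder of at least $\epsilon_0\bar\theta-4(A+1)\zeta$. Take
$\zeta$ small.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:sharp}]
Fix $\epsilon\in(0,1/3)$, and put
\[
\theta=(1-\epsilon)\sqrt{2\log L/k},\qquad t=n\theta-(\log L)^{1/4}\sqrt n,\qquad
b=\lfloor\Lambda_n(t)/\log L\rfloor.
\]
Then $\theta\to0$, $n\theta^2\asymp\log L$, $t/n=(1-o(1))\theta$ and
$\log b=n\theta^2/2+o(\log L)$. In particular $Lb\le L^K$ for large $N$.

Use Example~\ref{ex:pop} with $p=0$, $M=1$ and $J=L$, but now give $\xi$ mean
zero. Let $\Pi_\ell$ consist of the policies $x\mapsto x_j$ for $j$ in the first
$\ell$ blocks, so that $\mathrm{VC}(\Pi_L)\le K\log_2L$. Take
$\varphi=\varphi_{(1-\epsilon)\theta,\,t/n}$, and break ties in favor of the
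largest $j$. If the active attribute is in block $\ell$, then $\hp_\ell$ selects
it except with probability
\[
\PP_\theta(S_n<t)+b\,\PP_0(S_n\ge t)\le o(1)+b/\Lambda_n(t)=o(1).
\]
So the oracle's expected regret is $o(\theta)$.

Given any rule, draw $m=\lceil\epsilon k\rceil$ further observations, and let
$\widetilde\beta$ be their average of $f_{\hp}$. Since $m\theta^2\to\infty$, the
probability that $|\widetilde\beta-\beta(\hp)|\ge\epsilon\theta$ tends to zero
uniformly over $\mathcal P$. Under $P_\emptyset$ every policy has $\beta=0$, so
$E=\{\widetilde\beta\ge\epsilon\theta\}$ has probability $o(1)$. Under
$\PP_\theta$, with $r=N+m$, Chebyshev's inequality gives
\[
\log\{\Lambda_r(S_r)/b\}=(k+m)\theta^2/2+o_P(\log L)
=\{(1-\epsilon)(1-\epsilon^2)+o_P(1)\}\log L.
\]
Apply Lemma~\ref{lem:mix} to the $Lb$ choices of the active attribute, with
$\Gamma=bL^{1-\epsilon}$. It gives $\bar Q(E)\to0$. Thus, for a uniformly drawn
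active attribute, $\beta(\hp)<2\epsilon\theta$ with probability tending to one. On
that event $\Reg(\hp)\ge(1-3\epsilon)\theta$. Regret is never negative here,
because the active policy attains the maximum of $\varphi$. The remainder is
therefore at least $(1-3\epsilon-o(1))\theta$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
\textbf{Lower bound.} Let $c\le1$ be the constant of Theorem~\ref{thm:nl} for
$A=1$. Take $V=N$, $k=N/K$ and $L=\lceil e^{c^2K/16}\rceil$. For large $K$ we have
$\log L\le c^2K/8$, and so $K\log L\le N$. Extend the least favorable sieve by
$\Pi_\ell=\Pi_L$ for $\ell>L$. Then (\ref{eq:awz}) requires
\[
\sqrt C\ge c\sqrt{K\log L}-\log L\ge c^2K/8.
\]

\textbf{Upper bound.} We follow the decomposition in AWZ's proof of their Theorem
2.1 and track $K$. Let $\hp_{\ell,-h}$ be trained without fold $I_h$, and put
$\mathcal E_{h\ell}=\widehat W_{I_h}(\hp_{\ell,-h})-W(\hp_{\ell,-h})$. Their rule
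maximizes
\[
\mathrm{CV}(\ell)=\frac1K\sum_h\widehat W_{I_h}(\hp_{\ell,-h})-\frac{\log\ell}{\sqrt N}
\]
and then picks the fold with the highest validation score. Hence, for every $\ell$,
\[
W(\hp)\ge\mathrm{CV}(\ell)-\sup_{h,\ell'}\{\mathcal E_{h\ell'}-\log\ell'/\sqrt N\}.
\]
We have $\e|\mathcal E_{h\ell}|\le\sqrt{K/N}$ and
$\e e^{\lambda|\mathcal E_{h\ell}|}\le2e^{\lambda^2K/(2N)}$. With
$\lambda=2\sqrt N$, Jensen's inequality bounds the mean of the supremum by
\[
\lambda^{-1}\log\Big(2Ke^{2K}\sum_{\ell'\ge1}(\ell')^{-2}\Big)\le2K/\sqrt N.
\]
So (\ref{eq:awz}) holds with $\sqrt C=2K+\sqrt K\le3K$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai, C., Wu, Z. and Zhang, Z. (2026). Data-automated policy learning for nonlinear
welfare. arXiv:2606.01659.

Arlot, S. and Bartlett, P. L. (2011). Margin-adaptive model selection in
statistical learning. \emph{Bernoulli} 17, 687--713.

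Athey, S. and Wager, S. (2021). Policy learning with observational data.
\emph{Econometrica} 89, 133--161.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk
minimization over Donsker classes. \emph{Journal of Machine Learning Research} 7,
2565--2583.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of
suprema of empirical processes. \emph{Annals of Statistics} 42, 1564--1597.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse
heterogeneous mixtures. \emph{Annals of Statistics} 32, 962--994.

Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Which algorithms
have tight generalization bounds? arXiv:2410.01969.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely
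divisible distributions. \emph{Mathematical Methods of Statistics} 6, 47--69.

Kearns, M., Mansour, Y., Ng, A. Y. and Ron, D. (1997). An experimental and
theoretical comparison of model selection methods. \emph{Machine Learning} 27,
7--50.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare
maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

Lecu\'e, G. (2007). Optimal rates of aggregation in classification under low
noise assumption. \emph{Bernoulli} 13, 1000--1022.

Lecu\'e, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation
type procedures. \emph{Electronic Journal of Statistics} 6, 1803--1837.

Lee, J. N., Tucker, G., Nachum, O. and Dai, B. (2022). Model selection in batch
policy optimization. \emph{International Conference on Machine Learning};
arXiv:2112.12320.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations.
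\emph{Econometrica} 72, 1221--1246.

Mbakop, E. and Tabord-Meehan, M. (2021). Model selection for treatment choice:
Penalized welfare maximization. \emph{Econometrica} 89, 825--848.

Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of $k$-fold
cross-validation via majority. arXiv:2605.25859.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\endgroup

\end{document}
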